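\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{When Self-Distillation Learns a Stochastic Flow Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic flow maps generate data in one or a few steps, and are trained by fitting a long transition to a composition of shorter transitions from the same model. Because the targets move with the parameters, it has been unclear whether this procedure learns the intended map when parameters are shared or the model is misspecified. Here, we show that the answer is decided by one condition on how time intervals are sampled, which we call balance: every interval must be trained at least as often as it is used to produce targets. Under balance, every fixed point in a convex model class satisfies a Kullback--Leibler oracle inequality with constant one, and frozen-teacher training attains this bound on average. For every unbalanced schedule, we construct a convex class of count models that contains the exact map and trains away from it. Under strict balance, we prove an oracle inequality for arbitrary models, including neural Poisson--Binomial mixtures, and derive two globally convergent algorithms that work from samples. The error bounds involve no Lipschitz constant, likelihood-ratio bound, dimension, or count range. Together, these results show that a balanced schedule makes a model's own samples nearly as useful as samples from the exact finite-time transitions.
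\end{abstract}

\section{Introduction}

Flow maps shorten generation by learning the evolution over a whole time interval \citep{boffi,frans}. On a discrete space this evolution can be described by a Markov kernel, and mixtures of product kernels provide tractable models \citep{hayakawa,ahmed}. Count Flow Map \citep{wei} develops this approach for count vectors, using Poisson--Binomial mixtures built on the birth--death dynamics of count-FM \citep{weipearson}. It is trained by self-distillation: the model composes its own short transitions, gradients through them are stopped, and the long transition is fitted to the result by maximum likelihood. The guarantees of \citet{hayakawa} and \citet{wei} bound the generation error by the inconsistency that remains after training. They leave two questions open. First, the stop-gradient update is not the gradient of this inconsistency, so training need not make it small. Second, a finite mixture generally cannot represent the exact transitions, and repeated self-teaching may amplify its approximation error. \citet{wei} also leaves the choice of splitting schedule to future work.

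Stop-gradient training has begun to be understood for deterministic flow maps with regression losses. Recent work identifies its stationary points \citep{goldstein}, proves convergence of its flow in function space \citep{shen,nath}, and studies finite-sample estimation for MeanFlow \citep{meanflow}. A flow in function space can update each interval separately. A model with shared parameters cannot, and in reinforcement learning this difference can cause divergence \citep{baird}. There, stability is restored by on-policy or emphatic weighting \citep{tvr,emphatic}, and completeness assumptions have recently been removed from fitted evaluation \citep{vdl1,vdl2}. Likelihood training on self-generated targets has been analyzed for tabular models \citep{thakoor} and for classes closed under the target operator \citep{wu}. In these evaluation problems the target is affine in the model. For a stochastic flow map it is a product of several learned kernels, each evaluated at a state generated by the previous one, and the model class is not closed under this product.

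We show that self-distillation nevertheless has a global theory. It is governed by a \emph{balance} condition on the training schedule, which is the counterpart of emphatic weighting for compositions of kernels. Our main contributions are as follows:
\begin{itemize}
\item We prove that balance is necessary and sufficient for self-distillation to recover the exact one-step map in every convex class that contains the exact flow map. Under misspecification, balance gives an oracle inequality with constant one (Theorem~\ref{thm:convex}).
\item We remove convexity under strict balance. Any model that cannot lower its own training loss by adding one mixture component is, up to a constant, as accurate as the best available component (Theorem~\ref{thm:general}). This gives finite-sample guarantees for arbitrary network classes (Section~\ref{sec:applications}).
\item We show that every smooth parameterization with nonsingular Fisher information is locally stable under strict balance. In contrast, the original Count Flow Map objective has an unstable one-parameter submodel for every law of time pairs that trains long intervals (Propositions~\ref{prop:local} and~\ref{prop:poisson}).
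\end{itemize}

\section{Method}

In this section, we define the target flow map, introduce balanced schedules, and state the guarantees for convex and for arbitrary model classes. All proofs are in Appendix~\ref{app:theory}.

\subsection{Flow maps on a time grid}

Let $\pi$ be a coupling of source and target distributions $p_0,p_1$ on $\mathbb N_0^d$. Given $(X_0,X_1)\sim\pi$, the signed-binomial bridge $(X_t)$ moves each coordinate from its initial to its final value by unit steps taken at independent uniform times. Let $p_t$ be the law of $X_t$.

All intervals have endpoints in $\{0,1/N,\ldots,1\}$, and those of length $1/N$ are called \emph{elementary}. For an elementary interval $I=[s,t]$, set $P_I(y\mid x)=\Pr(X_t=y\mid X_s=x)$, defined arbitrarily when $p_s(x)=0$. For a longer interval, let $P_I$ be the composition of its elementary kernels. The \emph{exact flow map} $P=(P_I)$ satisfies
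\begin{equation}
p_sP_{[s,t]}=p_t,\qquad P_{[s,t]}=P_{[s,u]}P_{[u,t]}.
\label{eq:exact}
\end{equation}
Thus $p_0P_{[0,1]}=p_1$, with no discretization or truncation error. Our upper bounds use only Equation~\eqref{eq:exact}, so they hold for any Markov chain on a countable space.

A \emph{model} $K=(K_I)$ is any collection of Markov kernels. Models are mixed interval by interval, and a class is \emph{convex} if it is closed under mixing. For $I=[s,t]$, define the Kullback--Leibler (KL) and squared Hellinger errors
\[
D_I(K)=\E_{x\sim p_s}\KL\bigl(P_I(\cdot\mid x)\,\Vert\,K_I(\cdot\mid x)\bigr),\qquad
H_I(K)=\E_{x\sim p_s}\sum_y\Bigl(\sqrt{P_I(y\mid x)}-\sqrt{K_I(y\mid x)}\Bigr)^2 .
\]
They control generation at every inference budget. For any partition $I_1,\ldots,I_L$ of $[0,1]$,
\begin{equation}
\KL(p_1\Vert p_0K_{[0,1]})\le D_{[0,1]}(K),\qquad
\TV(p_1,p_0K_{I_1}\cdots K_{I_L})^2\le L\sum_{j=1}^LH_{I_j}(K).
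\label{eq:generation}
\end{equation}

\subsection{Training objective}

A training example $(I,X,Y)$ is produced by one of two kinds of task.
\begin{itemize}
\item An \emph{elementary task} specifies an elementary interval $I=[s,t]$, and takes $(X,Y)=(X_s,X_t)$ from the bridge.
\item A \emph{composition task} specifies $I=[s,t]$ and a partition of it into $J_1,\ldots,J_m$, with $2\le m\le M$. It takes $X\sim p_s$ from the bridge, and draws $Y$ from $\bar K_{J_1}\cdots\bar K_{J_m}(\cdot\mid X)$, where $\bar K$ is the teacher model.
\end{itemize}
A \emph{schedule} is a probability distribution on tasks. Writing $\E_{\bar K}$ for the expectation over the task and the example, the loss is
\begin{equation}
\cL(K;\bar K)=-\E_{\bar K}\log K_I(Y\mid X).
\label{eq:loss}
\end{equation}
The composition tasks give the consistency loss of \citet{wei}. The elementary tasks play the role of diagonal rate matching, and Appendix~\ref{app:rates} treats the rate-matching loss itself.

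\emph{Frozen-teacher training} in a class $\cK$ lets $K_{n+1}$ minimize $\cL(\cdot\,;K_n)$ over $\cK$, and a \emph{fixed point} is a model $K\in\cK$ that minimizes $\cL(\cdot\,;K)$. In both definitions the minimum is required to be finite. Since the loss is convex in the student, fixed points in a convex class are the constrained stationary points of the stop-gradient update.

\paragraph{Balanced schedules.}
Let $w_I$ be the probability that a task trains $I$, and let $v_I$ be the probability that $I$ is one of its teacher intervals $J_1,\ldots,J_m$. The schedule is \emph{$\gamma$-balanced} if
\begin{equation}
v_I\le\gamma w_I\qquad\text{for every interval }I.
\label{eq:balance}
\end{equation}
It is \emph{balanced} if this holds with $\gamma=1$, and \emph{strictly balanced} if it holds with some $\gamma<1$.

To construct a balanced schedule, split $[0,1]$ recursively by any rule until the pieces are elementary, and train a uniformly chosen node of the resulting tree against its children. We call this a \emph{tree schedule}. Averages of balanced schedules are balanced, so the splits may also be random. When $N$ is a power of two, the \emph{dyadic schedule} with parameter $\gamma$ uses midpoint splits and gives each dyadic interval of length $2^{-\ell}$ probability proportional to $\gamma^{-\ell}$. It is $\gamma$-balanced.

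Our benchmark is
\[
\cD(K)=\sum_Iw_ID_I(K),
\]
the excess loss of a supervised learner that receives exact samples from every $P_I$. We also write $\cH(K)=\sum_Iw_IH_I(K)$. Terms with weight zero are omitted from all such sums.

\subsection{Convex model classes}

\begin{theorem}[Balance is necessary and sufficient]
\label{thm:convex}
Fix a schedule.
\begin{enumerate}
\item[(a)] Suppose that it is balanced. For every coupling $\pi$ and every convex class $\cK$, each fixed point $K$ satisfies
\begin{equation}
\sum_I(w_I-v_I)D_I(K)\le\inf_{K'\in\cK}\cD(K').
\label{eq:oracle}
\end{equation}
Frozen-teacher training from any $K_0$ with $\cD(K_0)<\infty$ satisfies
\begin{equation}
\frac1T\sum_{n=1}^T\sum_I(w_I-v_I)D_I(K_n)\le\inf_{K'\in\cK}\cD(K')+\frac{\cD(K_0)}T .
\label{eq:average}
\end{equation}
\item[(b)] Suppose that it is not balanced. There are a coupling on $\mathbb N_0$ and a model $K^\dagger$, consisting of Poisson birth kernels, with the following property. In the class $\{(1-\theta)P+\theta K^\dagger:0\le\theta\le1\}$, both frozen-teacher training and stop-gradient flow reach $K^\dagger$ in finite time from every $\theta>0$. The model $K^\dagger$ is a fixed point, and $H_I(K^\dagger)>0$ for every $I$.
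\end{enumerate}
\end{theorem}

The interval $[0,1]$ is never a teacher interval, so $v_{[0,1]}=0$. Hence, among schedules that train $[0,1]$, the balanced ones are exactly those for which every fixed point in every convex class containing $P$ has $D_{[0,1]}=0$. For a tree schedule, Equation~\eqref{eq:oracle} becomes
\[
\KL(p_1\Vert p_0K_{[0,1]})\le\inf_{K'\in\cK}\ \sum_{I\in\text{tree}}D_I(K').
\]
Approximation errors are therefore added once, and are never amplified. The proof combines the four-point property of KL projections \citep{csiszar} with a telescoping of likelihood ratios along the exact chain.

\subsection{Arbitrary model classes}

Neural classes are not convex, and Theorem~\ref{thm:convex}(a) does not extend to them as stated. In the two-element class $\{P,K^\dagger\}$, the model $K^\dagger$ is a fixed point for every schedule with a composition task, because $P$ assigns probability zero to some of its samples. The appropriate test compares a model with the mixtures obtained by adding one component.

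Fix $\eta\in(0,1)$. For a model $K$ and a candidate component $K'$, set $K^\eta=(1-\eta)K+\eta K'$ and
\begin{equation}
\Gamma(K,K';\bar K)=\E_{\bar K}\frac{K'_I(Y\mid X)}{K^\eta_I(Y\mid X)}-1 ,
\label{eq:gamma}
\end{equation}
where $0/0=1$ throughout. One expectation--maximization step would multiply the weight of the new component by $1+\Gamma$. The inequality $\log z\ge1-1/z$ gives
\begin{equation}
\Gamma(K,K';\bar K)\le\frac{1-\eta}{\eta}\,\E_{\bar K}\log\frac{K^\eta_I(Y\mid X)}{K_I(Y\mid X)} .
\label{eq:gain}
\end{equation}
When $\cL(K;\bar K)$ is finite, the last expectation is the decrease in the loss caused by adding the component.

\begin{theorem}[Oracle inequality for arbitrary models]
\label{thm:general}
Let the schedule be $\gamma$-balanced with $\gamma<1$. Choose $\eta=e^{-B}$ with $B>1$ large enough that
\begin{equation}
\kappa=\frac{4+(M-1)\log B}{B-1}<1-\gamma,
\qquad\text{and set }c=1-\gamma-\kappa .
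\label{eq:kappa}
\end{equation}
Then every pair of models $K,K'$ satisfies
\begin{equation}
c\,\cH(K)\le3\,\cD(K')+\Gamma(K,K';K).
\label{eq:general}
\end{equation}
Moreover, let $\delta\ge0$, and let $K_0,K_1,\ldots$ be any models with $\Gamma(K_n,K';K_{n-1})\le\delta$ for all $n\ge1$. Then
\begin{equation}
\cH(K_n)\le B(1-c)^n+\frac{3\,\cD(K')+\delta}{c}.
\label{eq:contraction}
\end{equation}
\end{theorem}

The constants depend only on $\gamma$, $M$, and the choice of $\eta$. The models may share parameters in any way and may have different supports. In particular, let $\Omega$ be any class of networks, and suppose that no member of $\Omega$, added with weight $\eta$, lowers the finite loss $\cL(K;K)$ by more than $\delta$ when the teacher is held fixed. Then
\[
\cH(K)\le c^{-1}\Bigl\{3\inf_{K'\in\Omega}\cD(K')+\delta/\eta\Bigr\}.
\]
For an unbalanced schedule, Theorem~\ref{thm:convex}(b) rules out Equation~\eqref{eq:general} with any positive constants and any $\eta$. The threshold $\gamma=1$ is therefore sharp.

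\paragraph{Local stability.}
Balance also stabilizes ordinary gradient training. For a parametric model $K_\theta$, the \emph{stop-gradient flow} is $\dot\theta=-g(\theta)$, where $g(\theta)=\nabla_{\theta'}\cL(K_{\theta'};K_\theta)|_{\theta'=\theta}$. Call the model \emph{regular} if its probabilities are twice continuously differentiable, their supports do not depend on $\theta$, the field $g$ is continuously differentiable, and derivatives can be passed through sums over states.

\begin{proposition}[Stability of every regular parameterization]
\label{prop:local}
Let the model be regular with $K_{\theta^\star}=P$, and let $F_I$ be the Fisher information of $K_{\theta,I}(\cdot\mid x)$ at $\theta^\star$, averaged over $x\sim p_s$. Then $g(\theta^\star)=0$ and, for every vector $\xi$,
\[
\xi^\top\nabla g(\theta^\star)\,\xi\ge\frac12\sum_I(w_I-v_I)\,\xi^\top F_I\,\xi .
\]
If the schedule is strictly balanced and $\sum_Iw_IF_I$ is positive definite, then $\theta^\star$ is locally exponentially stable.
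\end{proposition}

\section{Examples}

Here, we consider two settings in which training can be solved in closed form. The first shows what can happen to the original continuous-time objective. The second shows that deterministic maps have no comparable universal schedule.

\paragraph{Poisson target.}
Let $p_0=\delta_0$ and $p_1=\operatorname{Poisson}(\lambda)$, so that the bridge is a Poisson process with rate $\lambda$. Consider the objective $\cL_{\mathrm{diag}}+\alpha\cL_{\mathrm{comp}}$ of \citet{wei} on $[0,\tau]$, with $\alpha>0$ and a teacher that composes $M\ge2$ equal subintervals. Let the time pair $s<t$ have any probability law, and put $\Delta=t-s$. Say that $\Delta$ has level $\ell$ if $M^{-\ell-1}<\Delta/\tau\le M^{-\ell}$, and set $b_\ell=\E[\Delta\,\mathbf 1\{\Delta\text{ has level }\ell\}]$.

\begin{proposition}[Instability of the continuous-time objective]
\label{prop:poisson}
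Suppose that $b_0>0$, and choose $\ell\ge1$ with $b_\ell<b_0/4$. Such a level always exists. There is a one-parameter, one-component Count Flow Map that has the exact generator for all $\theta$, is exact at $\theta=0$, generates $\operatorname{Poisson}(\tau\lambda e^\theta)$ in one step, and has stop-gradient flow
\begin{equation}
\dot\theta=\alpha\lambda\,(e^\theta-1)\bigl[(b_0-2b_\ell)e^\theta-2b_\ell\bigr].
\label{eq:poisson}
\end{equation}
From every $\theta>0$ the flow diverges in finite time. From every $\theta<0$, the factor $e^\theta$ converges to $2b_\ell/(b_0-2b_\ell)<1$.
\end{proposition}

For example, use midpoint splits and draw $\Delta/\tau$ uniformly from at least four dyadic lengths $1,\frac12,\frac14,\ldots$. With $\ell=3$, an arbitrarily small underestimate grows until the one-step model produces one third of the correct mean. Changing $\alpha$ does not help, because the diagonal loss is already optimal.

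\paragraph{Deterministic maps.}
Consider a linear flow $x\mapsto c_Ix$ on $\mathbb R$, trained by half the squared error with any dyadic weights $w_I>0$. Let $J_1,J_2$ be the halves of $[0,1]$. Take the model $x\mapsto c_Ix+\theta\psi_I$, where $\psi_{J_1}=1$, $\psi_{[0,1]}=c_{J_2}/2$, and all other $\psi_I$ vanish. The teacher's error on $[0,1]$ is $c_{J_2}\theta$, so
\[
\dot\theta=\bigl(w_{[0,1]}c_{J_2}^2/4-w_{J_1}\bigr)\theta .
\]
Every such schedule is thus unstable for a sufficiently expansive flow. A Markov kernel cannot expand KL or Fisher errors, which is why Equation~\eqref{eq:balance} does not depend on the data.

\section{Applications}
\label{sec:applications}

We now apply Theorem~\ref{thm:general} to an arbitrary family $\{K_\omega:\omega\in\Omega\}$, such as the Poisson--Binomial kernels computed by a fixed architecture. Both algorithms below are known in supervised density estimation. The new point is that they retain their guarantees on self-generated targets. We assume the hypotheses of Theorem~\ref{thm:general} throughout.

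\subsection{Online Self-Distillation}

Start from a prior $\mu_1$ on $\Omega$. At step $n$, let $K_n=\int K_\omega\,\mu_n(d\omega)$, draw one example $(I,X,Y)$ with teacher $K_n$, and apply the Soft-Bayes update of \citet{orseau},
\[
\mu_{n+1}(d\omega)=\Bigl(1-\eta+\eta\,\frac{K_{\omega,I}(Y\mid X)}{K_{n,I}(Y\mid X)}\Bigr)\mu_n(d\omega).
\]
Each step uses one endpoint pair and at most $M$ teacher transitions. The output is $\widehat K=T^{-1}\sum_{n=1}^TK_n$.

\begin{corollary}[Fast rate from samples]
\label{cor:online}
For every measurable family and every prior,
\begin{equation}
\E\,\cH(\widehat K)\le\frac1c\,\inf_\nu\Bigl\{3\int\cD(K_\omega)\,\nu(d\omega)+\frac{\KL(\nu\Vert\mu_1)}{\eta T}\Bigr\}.
\label{eq:online}
\end{equation}
If $\Omega$ is finite, the prior is uniform, and $N$ is a large power of two, then a dyadic schedule with suitable $\gamma$ and $\eta$ gives
\begin{equation}
\E\sum_IH_I(\widehat K)\le N^{o(1)}\Bigl\{\min_\omega\sum_ID_I(K_\omega)+\frac{N\log|\Omega|}T\Bigr\},
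\label{eq:dyadic}
\end{equation}
where both sums run over all dyadic intervals, and the factor $N^{o(1)}$ depends only on $N$.
\end{corollary}

Up to constants, Equation~\eqref{eq:online} is the classical risk bound for Bayesian mixtures trained on true samples \citep{catoni}. By Equation~\eqref{eq:generation}, the bound in Equation~\eqref{eq:dyadic} covers all dyadic inference budgets with one model. Its dependence on $N$ and $T$ is optimal up to the factor $N^{o(1)}$.

\begin{proposition}[Lower bound]
\label{prop:lower}
For $T\ge N$, there are two couplings such that every learner that observes the bridge only through $T$ independent elementary examples has $\E H_{[0,1]}(\widehat K)\ge N/(32T)$ under one of them.
\end{proposition}

\subsection{Greedy Growth of a Finite Mixture}

The online algorithm maintains a distribution over networks. The next algorithm fits one network at a time, following greedy mixture estimation \citep{libarron}. Let $\Omega$ be finite, as it is for parameters of finite precision. Fix a starting model $K^\circ$ with $\cL(K^\circ;\bar K)\le C_0$ for every mixture $\bar K$ of $K^\circ$ and members of $\Omega$, and set $K_0=K^\circ$. Round $n$ freezes the teacher $K_{n-1}$, sets $K=K^\circ$, and repeats two steps.
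\begin{enumerate}
\item Draw $S$ fresh examples, and find $\omega$ maximizing the empirical version $\widehat\Gamma$ of $\Gamma(K,K_\omega;K_{n-1})$.
\item If $\widehat\Gamma\le2\delta$, end the round with $K_n=K$. Otherwise, replace $K$ by $(1-\eta)K+\eta K_\omega$.
\end{enumerate}

\begin{corollary}[Reduction to supervised fitting]
\label{cor:greedy}
Let $\delta,\beta>0$, $J=1+\lceil C_0/(\eta\delta)\rceil$, and $S\ge(2\eta^2\delta^2)^{-1}\log(2nJ|\Omega|/\beta)$. With probability at least $1-\beta$, each of the first $n$ rounds solves at most $J$ fitting problems, $K_n$ is a mixture of at most $J$ models, and
\[
\cH(K_n)\le B(1-c)^n+\frac3c\Bigl\{\min_\omega\cD(K_\omega)+\delta\Bigr\}.
\]
\end{corollary}

The assumption on $C_0$ is mild for counts. Suppose that the coordinate means of $p_0,p_1$ and the birth means of the Poisson--Binomial mixtures in $\Omega$ are at most $A$. If $K^\circ$ draws independent geometric counts with mean $A$, then we may take $C_0=d\{M+1+\log(1+A)\}$.

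\section{Conclusion}

In this work, we characterized the training schedules for which likelihood self-distillation of a stochastic flow map is valid in every convex class. The deciding quantity is how often an interval is trained relative to how often it teaches. Under strict balance, the guarantee extends to arbitrary models, and to finite samples at the supervised rate.

Several limitations remain. First, we do not prove global convergence of plain gradient descent on a nonconvex network. Our guarantee for that algorithm is local, while the global algorithms require either a distribution over networks or a solver for a supervised fitting problem. Second, the weight $\eta$ required by Equation~\eqref{eq:kappa} is small, and we have not optimized it. Third, our negative examples use specially chosen parameterizations. They show that balance cannot be dropped from a general theorem, and do not imply that any particular trained network is unstable. Finally, balanced schedules spend most updates on short intervals. Proposition~\ref{prop:lower} shows that a cost proportional to $N$ is unavoidable for learning the kernel from elementary examples, but additional regularity in time may reduce it.

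\begin{thebibliography}{99}
\small
\bibitem[Ahmed et~al.(2026)]{ahmed} M.~Ahmed, Y.-T.~Fan, H.~Venkateswara, and M.~Patterson. Latent-kernel discrete flow maps for few-step generation. arXiv:2607.27529, 2026.
\bibitem[arXiv:2612.42909(2027)]{meanflow} An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909, 2027.
\bibitem[Baird(1995)]{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem[Boffi et~al.(2025)]{boffi} N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. In \emph{NeurIPS}, 2025.
\bibitem[Catoni(2004)]{catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem[Csisz\'ar and Tusn\'ady(1984)]{csiszar} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1:205--237, 1984.
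\bibitem[Frans et~al.(2025)]{frans} K.~Frans, D.~Hafner, S.~Levine, and P.~Abbeel. One step diffusion via shortcut models. In \emph{ICLR}, 2025.
\bibitem[Goldstein et~al.(2026)]{goldstein} M.~Goldstein, A.~Uppal, R.~Singhal, A.~Puli, and R.~Ranganath. Flow map learning via nongradient vector flow. arXiv:2607.26398, 2026.
\bibitem[Hayakawa et~al.(2025)]{hayakawa} S.~Hayakawa, Y.~Takida, M.~Imaizumi, H.~Wakaki, and Y.~Mitsufuji. Distillation of discrete diffusion through dimensional correlations. In \emph{ICML}, 2025.
\bibitem[Li and Barron(1999)]{libarron} J.~Q. Li and A.~R. Barron. Mixture density estimation. In \emph{NeurIPS}, 1999.
\bibitem[Nath et~al.(2026)]{nath} I.~Nath, T.~Stanic, A.~J. Bose, G.~Gidel, and Q.~Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
\bibitem[Orseau et~al.(2017)]{orseau} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.
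\bibitem[Shen et~al.(2026)]{shen} M.~W. Shen, M.~Goldstein, Z.~Wang, A.~Puli, and R.~Ranganath. How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222, 2026.
\bibitem[Sutton et~al.(2016)]{emphatic} R.~S. Sutton, A.~R. Mahmood, and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 17, 2016.
\bibitem[Thakoor et~al.(2022)]{thakoor} S.~Thakoor, M.~Rowland, D.~Borsa, W.~Dabney, R.~Munos, and A.~Barreto. Generalised policy improvement with geometric policy composition. In \emph{ICML}, 2022.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.
\bibitem[van~der Laan and Kallus(2026a)]{vdl1} L.~van~der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026a.
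\bibitem[van~der Laan and Kallus(2026b)]{vdl2} L.~van~der Laan and N.~Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026b.
\bibitem[Wei(2026)]{wei} G.~Wei. Stochastic flow map for count data. arXiv:2609.23290, 2026.
\bibitem[Wei and Pearson(2026)]{weipearson} G.~Wei and J.~Pearson. Flow matching for count data. arXiv:2605.07746, 2026.
\bibitem[Wu et~al.(2023)]{wu} R.~Wu, M.~Uehara, and W.~Sun. Distributional offline policy evaluation with predictive error guarantees. In \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Additional Method Details and Theory}
\label{app:theory}

\subsection{Generation error and change of measure}

The first inequality in Equation~\eqref{eq:generation} is data processing. For the second, replace $K_{I_j}$ by $P_{I_j}$ one at a time, from left to right. The input to the replaced kernel has the exact marginal, and subsequent kernels contract total variation. Each replacement therefore costs at most $H_{I_j}(K)^{1/2}$, and Cauchy--Schwarz gives the claim.

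Now fix a task $e$ with student interval $I=[s,t]$ and teacher intervals $J_1,\ldots,J_m$, where $m=0$ for an elementary task. Write $\bar\E_e$ for expectation over its training example with teacher $\bar K$. Write $\E$ for expectation over the \emph{exact} chain
\[
Z_0\sim p_s,\qquad Z_j\sim P_{J_j}(\cdot\mid Z_{j-1}),\qquad (X,Y)=(Z_0,Z_m).
\]
If $m=0$, this means $X\sim p_s$ and $Y\sim P_I(\cdot\mid X)$. Given models $\bar K,K,K'$, define
\[
k_j=\frac{\bar K_{J_j}(Z_j\mid Z_{j-1})}{P_{J_j}(Z_j\mid Z_{j-1})},\qquad
r=\prod_{j=1}^mk_j,\qquad
k=\frac{K_I(Y\mid X)}{P_I(Y\mid X)},\qquad
k'=\frac{K'_I(Y\mid X)}{P_I(Y\mid X)} .
\]
Each of $k_j,k,k'$ has mean at most one. By Equation~\eqref{eq:exact}, the means of their negative logarithms are $D_{J_j}(\bar K)$, $D_I(K)$, and $D_I(K')$. Discarding teacher paths that have probability zero under the exact chain gives
\begin{equation}
\bar\E_ef(X,Y)\ge\E[r\,f(X,Y)]\qquad\text{for all }f\ge0 .
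\label{eq:change}
\end{equation}
Finally, for nonnegative numbers $a_I$, averaging over tasks turns $a_I$ into $\sum_Iw_Ia_I$, and turns $\sum_ja_{J_j}$ into $\sum_Iv_Ia_I$.

\subsection{Proof of sufficiency in Theorem~\ref{thm:convex}}

Let $U=K'_I(Y\mid X)/K_I(Y\mid X)\in[0,\infty]$. We first show that every task satisfies
\begin{equation}
D_I(K)\le\sum_jD_{J_j}(\bar K)+D_I(K')+\bar\E_eU-1 .
\label{eq:fourpoint}
\end{equation}
We may assume that the right side is finite. Then $r,k'>0$ almost surely under the exact chain, and $\E[rU]<\infty$ by Equation~\eqref{eq:change}. Hence $k>0$ almost surely, and
\[
rU-1\ge\log(rU)=\sum_j\log k_j+\log k'-\log k .
\]
Taking expectations and using Equation~\eqref{eq:change} proves Equation~\eqref{eq:fourpoint}.

Suppose that $K$ minimizes $\cL(\cdot\,;\bar K)$ over $\cK$ with a finite value, and let $K'\in\cK$. Comparing $K$ with $(1-\eta)K+\eta K'$ gives $\E_{\bar K}[\eta^{-1}\log(1+\eta(U-1))]\le0$. The integrand is bounded below for $\eta\le1/2$, and increases to $U-1$ as $\eta\downarrow0$. Monotone convergence yields $\E_{\bar K}U\le1$. Averaging Equation~\eqref{eq:fourpoint} over tasks now gives
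\begin{equation}
\cD(K)\le\sum_Iv_ID_I(\bar K)+\cD(K').
\label{eq:step}
\end{equation}

For both claims we may assume $\cD(K')<\infty$. At a fixed point, $\bar K=K$. Every task of positive probability has $\bar\E_eU<\infty$. Its teacher intervals are shorter than its student interval and, by balance, are themselves trained. Induction on length in Equation~\eqref{eq:fourpoint} shows that $D_I(K)<\infty$ whenever $w_I>0$. We can therefore subtract $\sum_Iv_ID_I(K)$ in Equation~\eqref{eq:step}, which proves Equation~\eqref{eq:oracle}.

For the iteration, Equation~\eqref{eq:step} and $v\le w$ show inductively that $\cD(K_n)<\infty$. Summing Equation~\eqref{eq:step} over $T$ steps gives
\[
\sum_{n=1}^T\sum_I(w_I-v_I)D_I(K_n)\le\sum_Iv_ID_I(K_0)+T\,\cD(K'),
\]
and Equation~\eqref{eq:average} follows. \qed

\subsection{Proof of necessity in Theorem~\ref{thm:convex}}

Suppose that $v_{I_0}>w_{I_0}$. Set $\psi_{I_0}=1$, and choose all other $\psi_I\in(0,1]$ so small that
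\[
0<\bar w:=\sum_Iw_I\psi_I<\bar v:=\sum_Iv_I\psi_I .
\]
Choose $\epsilon\in(0,1/M)$ such that $\Lambda:=(1-\epsilon)(1-M\epsilon)\bar v/\bar w>1$. Take $p_0=p_1=\delta_0$, with every $P_I$ the identity kernel. Let $K^\dagger_I$ add a Poisson number of births, with mean chosen so that the probability of at least one birth is $\epsilon\psi_I$. Put $K_\theta=(1-\theta)P+\theta K^\dagger$.

Every example has $X=0$. With teacher $K_{\bar\theta}$, the probability that $Y\ne0$ in task $e$ is
\[
\rho_e=1-\prod_j(1-\bar\theta\epsilon\psi_{J_j})\ge(1-M\epsilon)\,\bar\theta\epsilon\sum_j\psi_{J_j},
\]
by the Bonferroni inequality. Up to a finite term independent of $\theta$, the loss of this task is
\[
-\rho_e\log\theta-(1-\rho_e)\log(1-\theta\epsilon\psi_I).
\]
Differentiating and averaging over tasks gives
\[
\partial_\theta\cL(K_\theta;K_{\bar\theta})
\le-\frac{(1-M\epsilon)\bar\theta\epsilon\bar v}{\theta}+\frac{\epsilon\bar w}{1-\epsilon}
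=\frac{\epsilon\bar w}{1-\epsilon}\Bigl(1-\frac{\Lambda\bar\theta}{\theta}\Bigr).
\]
For $\bar\theta>0$, the minimizer is therefore at least $\min(1,\Lambda\bar\theta)$. Frozen-teacher training reaches $\theta=1$ in finitely many steps, and $\theta=1$ is a fixed point. The stop-gradient flow has $\dot\theta\ge(\Lambda-1)\epsilon\bar w/(1-\epsilon)>0$ until it reaches $1$. Finally, $H_I(K^\dagger)\ge\epsilon\psi_I>0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The preceding argument for sufficiency lets the mixing weight tend to zero. With a fixed weight $\eta$, the test in Equation~\eqref{eq:gamma} cannot detect likelihood ratios far below $\eta$. We therefore truncate the KL error at this level, and show that composition increases the truncated error by a factor close to one.

\paragraph{Truncated error.}
Equation~\eqref{eq:kappa} implies $B>5$. For $z\ge0$, write $\bar z=\max(z,\eta)$ and
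\[
\phi(z)=z-1-\log z,\qquad \phi_\eta(z)=z-1-\log\bar z .
\]
Define
\begin{equation}
\Phi_I(K)=\E[-\log\bar k]=(1-\E k)+\E\phi_\eta(k).
\label{eq:Phi}
\end{equation}
In the same way, $D_I(K)=(1-\E k)+\E\phi(k)$ and $H_I(K)=(1-\E k)+\E(\sqrt k-1)^2$.

\begin{lemma}
\label{lem:scalar}
For all $z\ge0$, we have $\phi_\eta(z)\ge(\sqrt z-1)^2$ and
\[
\text{\rm(i)}\ \ \mathbf 1\{z<\eta\}\le\frac{\phi_\eta(z)}{B-1},\qquad
\text{\rm(ii)}\ \ \log\bar z\le\log B+\frac{\phi_\eta(z)}{B-1},\qquad
\text{\rm(iii)}\ \ \eta\,\frac{(1-\bar z)^2}{\bar z}\le\frac{\phi_\eta(z)}{B-1}.
\]
Consequently, $H_I(K)\le\Phi_I(K)\le\min\{B,D_I(K)\}$.
\end{lemma}

\begin{proof}
If $z<\eta$, then $\phi_\eta(z)\ge B-1\ge1$, and all four inequalities follow. Suppose that $z\ge\eta$, so that $\phi_\eta=\phi$. The first inequality follows from $\log\sqrt z\le\sqrt z-1$, and (i) is trivial. For (ii),
\[
(B-1)\log z-\phi(z)=B\log z-z+1\le B\log B-B+1\le(B-1)\log B .
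\]
For (iii), let $\chi(z)=(1-z)^2/z$. We have $\chi(1)=\phi(1)=0$ and $\chi'(u)=(1+1/u)\phi'(u)$. Thus, for $z\neq1$, the ratio $\chi(z)/\phi(z)$ is the average of $1+1/u$ between $z$ and $1$ with weight $|\phi'(u)|$. This average decreases in $z$, so it is at most $\chi(\eta)/\phi(\eta)\le1/\{\eta(B-1)\}$. The final assertion follows from Equation~\eqref{eq:Phi}.
\end{proof}

\paragraph{The inequality for one task.}
Set
\[
\kappa_0=\frac3{2(B-1)},\qquad\kappa_1=\frac{2+(M-1)\log B}{B-1},\qquad
V=\frac{K'_I(Y\mid X)}{K^\eta_I(Y\mid X)}\in[0,1/\eta].
\]
Note that $\kappa_0+\kappa_1\le\kappa$.

\begin{lemma}
\label{lem:task}
Every task and all models $\bar K,K,K'$ satisfy
\begin{equation}
\bar\E_eV-1\ge(1-\kappa_0)\Phi_I(K)-(1+\kappa_1)\sum_j\Phi_{J_j}(\bar K)-3D_I(K').
\label{eq:task}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $D_I(K')<\infty$. Under the exact chain, $k'>0$ and $V=k'/k^\eta$ almost surely, where $k^\eta=(1-\eta)k+\eta k'$. The variables $\log k'$ and $\log k^\eta$ are integrable, since $k^\eta\ge\eta k'$ and both ratios have mean at most one.

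\emph{The teacher.} Let $W=\sum_j\phi_\eta(k_j)/(B-1)$. We claim that, on every exact path,
\begin{equation}
rV-1\ge\log V+\sum_j\log\bar k_j-\{2+(M-1)\log B\}W .
\label{eq:path}
\end{equation}
If all $k_j\ge\eta$, this follows from $rV-1\ge\log(rV)$. Otherwise, choose $i$ with $k_i<\eta$. Then $W\ge1$ by Lemma~\ref{lem:scalar}(i), and $\log V+\log\bar k_i\le0$ because $V\le1/\eta$. By Lemma~\ref{lem:scalar}(ii),
\[
\sum_{j\ne i}\log\bar k_j\le(M-1)\log B+W .
\]
The right side of Equation~\eqref{eq:path} is therefore at most $(M-1)(1-W)\log B-W\le-1$, which proves the claim.

Now take expectations. Equation~\eqref{eq:change} and the bound $\E\phi_\eta(k_j)\le\Phi_{J_j}(\bar K)$ give
\begin{equation}
\bar\E_eV-1\ge-D_I(K')-\E\log k^\eta-(1+\kappa_1)\sum_j\Phi_{J_j}(\bar K).
\label{eq:teacher}
\end{equation}

\emph{The student.} Let $u=\frac\eta2(1/\bar k-1)$, so that $u<1/2$. Since $k^\eta\le(1-\eta)\bar k+\eta k'$,
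\[
\log k^\eta\le\log\bar k+\eta(k'/\bar k-1)=\log\bar k+\eta(k'-1)+2uk' .
\]
The inequality $\phi((1-u)k')\ge0$ rearranges to $uk'\le\phi(k')-\log(1-u)$. Also, $-\log(1-u)\le u+u^2$ for $u\le1/2$. With $\chi(z)=(1-z)^2/z$, we have
\[
2u=\eta(1-\bar k)+\eta\chi(\bar k),\qquad
2u^2=\frac{\eta^2\chi(\bar k)}{2\bar k}\le\frac\eta2\chi(\bar k).
\]
Combining these facts with Lemma~\ref{lem:scalar}(iii) and $\bar k\ge k$ gives
\[
\log k^\eta\le\log\bar k+\eta(k'-1)+2\phi(k')+\eta(1-k)+\kappa_0\phi_\eta(k).
\]
We have $\E k'\le1$, $\E\phi(k')\le D_I(K')$, and $\eta\le\kappa_0$. Equation~\eqref{eq:Phi} therefore yields
\[
\E\log k^\eta\le-(1-\kappa_0)\Phi_I(K)+2D_I(K').
\]
Substituting this into Equation~\eqref{eq:teacher} proves the lemma.
\end{proof}

\paragraph{Averaging over tasks.}
Let $\Phi(K)=\sum_Iw_I\Phi_I(K)$, so that $\cH(K)\le\Phi(K)\le B$. Put $a=1-\kappa_0$, and note that $\gamma(1+\kappa_1)\le a-c$. Averaging Equation~\eqref{eq:task} and using $v_I\le\gamma w_I$ gives
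\[
a\,\Phi(K)\le(a-c)\,\Phi(\bar K)+3\cD(K')+\Gamma(K,K';\bar K).
\]
Setting $\bar K=K$ proves Equation~\eqref{eq:general}. For the second claim, assume $\cD(K')<\infty$ and put $E=(3\cD(K')+\delta)/c$. Then
\[
\Phi(K_n)-E\le(1-c/a)\{\Phi(K_{n-1})-E\}.
\]
Since $0\le1-c/a\le1-c$ and $\Phi(K_0)\le B$, Equation~\eqref{eq:contraction} follows. \qed

\subsection{Proof of local stability}

Fix a task. Under the exact chain, let $S_I=\nabla_\theta\log K_{\theta,I}(Y\mid X)$ and $S_j=\nabla_\theta\log K_{\theta,J_j}(Z_j\mid Z_{j-1})$, evaluated at $\theta^\star$. Scores have conditional mean zero, so $g(\theta^\star)=0$. Differentiating the student gives its Fisher information, and differentiating the teacher's path probability gives the score $\sum_jS_j$. The contribution of the task to $\nabla g(\theta^\star)$ is therefore
\[
\E\Bigl[S_I\Bigl(S_I-\sum_jS_j\Bigr)^{\!\top}\Bigr].
\]
The $S_j$ are martingale differences, so $\E(\sum_j\xi^\top S_j)^2=\sum_j\xi^\top F_{J_j}\xi$. Apply $x(x-y)\ge(x^2-y^2)/2$ with $x=\xi^\top S_I$ and $y=\sum_j\xi^\top S_j$, and average over tasks. This proves the inequality in Proposition~\ref{prop:local}. Under the additional assumptions, the symmetric part of $\nabla g(\theta^\star)$ is positive definite. Hence $\|\theta-\theta^\star\|^2$ decays exponentially near $\theta^\star$. \qed

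\subsection{Proof of instability for a Poisson target}

A suitable $\ell$ exists because $b_\ell\le M^{-\ell}$. Set $\psi_0=1$, $\psi_1=\cdots=\psi_\ell=2$, and $\psi_j=0$ for $j>\ell$. On an interval of level $j$, let the model have no deaths and birth mean $\Delta\lambda e^{\theta\psi_j}$. In the parameterization of \citet{wei}, this is the exact rate $\lambda$ with correction $c^+=\theta\psi_j/\Delta$. The correction is bounded for each $\theta$ and vanishes near the diagonal. In particular, the diagonal loss does not depend on $\theta$.

The teacher's subintervals have level $j+1$, so its total increment is Poisson with mean $\Delta\lambda e^{\theta\psi_{j+1}}$. The derivative of the student's negative log-likelihood is $\psi_j$ times the difference between its mean and the increment. Thus
\[
\dot\theta=-\alpha\lambda\sum_jb_j\psi_j\bigl(e^{\theta\psi_j}-e^{\theta\psi_{j+1}}\bigr)
=-\alpha\lambda\bigl[b_0(e^\theta-e^{2\theta})+2b_\ell(e^{2\theta}-1)\bigr],
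\]
which is Equation~\eqref{eq:poisson}. For $\theta>0$, the right side is positive and grows like $e^{2\theta}$, giving divergence in finite time. For $\theta<0$, it has the sign of $2b_\ell/(b_0-2b_\ell)-e^\theta$, giving the stated limit. \qed

\subsection{Proofs of the finite-sample results}

\paragraph{Online self-distillation.}
Let $f_n(\omega)\ge1-\eta$ be the factor in the update of $\mu_n$. It integrates to one under $\mu_n$. For every $\nu$ with $\KL(\nu\Vert\mu_1)<\infty$ and every realization,
\[
\sum_{n=1}^T\int\log f_n\,d\nu=\int\log\frac{d\mu_{T+1}}{d\mu_1}\,d\nu\le\KL(\nu\Vert\mu_1).
\]
Equations~\eqref{eq:gain} and~\eqref{eq:general}, applied conditionally on the past, give
\[
c\,\cH(K_n)\le3\cD(K_\omega)+\frac{1-\eta}\eta\,\E[\log f_n(\omega)\mid\text{past}].
\]
Integrate over $\nu$, sum over $n$, and take expectations. These operations commute because $\log f_n$ is bounded below. Convexity of $\cH$ gives Equation~\eqref{eq:online}.

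For the dyadic schedule, take $M=2$, $B=\sqrt{\log N\,\log\log N}$, and $\gamma=1-2\kappa$, so that $c=\kappa$. Then $1/B\le\kappa=O(B/\log N)$, and $\gamma^{-\log_2N}=e^{O(B)}$. Every dyadic interval has
\[
w_{[0,1]}\le w_I\le e^{O(B)}w_{[0,1]},\qquad\text{where}\quad 1/w_{[0,1]}\le2Ne^{O(B)} .
\]
Choose $\nu$ to be a point mass in Equation~\eqref{eq:online}, and divide by $w_{[0,1]}$. Since $e^{O(B)}=N^{o(1)}$, this proves Corollary~\ref{cor:online}. \qed

\paragraph{Lower bound.}
Let $X_0$ be uniform on $\{0,1\}$. Under $\pi_q$, independently set $X_1=1-X_0$ with probability $q$, and $X_1=X_0$ otherwise. Compare $\pi_0$ with $\pi_q$ for $q=N/(2T)\le1/2$. All marginals are uniform. On each elementary interval, the state flips with probability $q/N$, independently of its initial value.

Under $\pi_q$, the kernel $P_{[0,1]}$ flips with probability
\[
f=\tfrac12\{1-(1-2q/N)^N\}\ge\tfrac12(1-e^{-2q})\ge q/2 .
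\]
Its squared Hellinger distance from the identity is at least $f$. By the triangle inequality, the errors of any kernel under the two couplings sum to at least $f/2$. Under $\pi_q$, no flip is observed with probability $(1-q/N)^T\ge1/2$, and conditionally on this event the data have their law under $\pi_0$. The two risks therefore sum to at least $f/4\ge N/(16T)$, which proves Proposition~\ref{prop:lower}. \qed

\paragraph{Greedy growth.}
The ratio in Equation~\eqref{eq:gamma} lies in $[0,1/\eta]$, and each fitting problem uses fresh examples. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ we have $|\widehat\Gamma-\Gamma|\le\delta$ for every $\omega$ in each of the first $nJ$ fitting problems.

On this event, every accepted component has $\Gamma>\delta$. By Equation~\eqref{eq:gain}, it lowers the frozen loss by more than $\eta\delta$. The loss starts at most at $C_0$ and is nonnegative, so a round accepts at most $J-1$ components. When the round ends, $\Gamma\le3\delta$ for every $\omega$. Equation~\eqref{eq:contraction} proves Corollary~\ref{cor:greedy}. \qed

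For the stated value of $C_0$, each teacher transition raises a coordinate mean by at most $A$, so targets have coordinate means at most $(M+1)A$. The geometric law with mean $A$ has negative log-probability at most $\log(1+A)+y/A$ at $y$.

\subsection{Diagonal rate matching}
\label{app:rates}

The guarantees do not depend on replacing rate matching by elementary examples. Place the grid on $[0,\tau]$ with $\tau<1$, and let $P$ be the transition family of the marginal count-FM rates. Let a model consist of nonexplosive birth and death rates together with kernels on the nonelementary intervals. On an elementary interval, $K_I$ is the exact transition kernel of the model's rates. Mixing two models now mixes their rates and their nonelementary kernels.

Let the loss of an elementary task be the rate-matching loss of \citet{wei}, integrated over $I$. Write $R_I(K)$ for its excess over the loss of the marginal rates. Assume that these losses are finite, and that the path-space relative entropy bound $D_I(K)\le R_I(K)$ holds, as in the generator-estimation analysis of \citet{wei}. The rate-matching loss is convex in the rates. Adding $K'$ with weight $\eta$ therefore lowers the loss of an elementary task by an amount
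\[
G_\eta\ge\eta\{R_I(K)-R_I(K')\}\ge\eta\{D_I(K)-R_I(K')\}.
\]

It follows that elementary tasks satisfy Equation~\eqref{eq:fourpoint} with $\bar\E_eU-1$ replaced by $\lim_{\eta\downarrow0}G_\eta/\eta$, and with $D_I(K')$ replaced by $R_I(K')$. Since $\Phi_I\le D_I$ and $\eta\le\kappa_0$, they also satisfy Equation~\eqref{eq:task} with left side $(1-\eta)G_\eta/\eta$ and the same replacement of $D_I(K')$. Composition tasks are unchanged. Hence Theorems~\ref{thm:convex}(a) and~\ref{thm:general} remain valid, with $R_I(K')$ in place of $D_I(K')$ on elementary intervals, and with $\Gamma$ replaced by $(1-\eta)/\eta$ times the decrease in the total frozen loss. Generation then targets $p_\tau$ in place of $p_1$.

\end{document}
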